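# Privacy Amplification Through Synthetic Data: Optimal Rates for Arbitrary Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing samples from a private generative model can leak less than publishing the model. Explicit amplification rates are known mainly for linear generators. We determine how much amplification is possible when the domain and the statistics to be preserved are arbitrary, and the generator may be chosen freely. For $k$ bounded queries on a finite domain $\mathcal X$, a dataset of size $n$ and a target error $\tau$, let $l_\star=\tau^{-2}\log k$, or $l_\star=\tau^{-2}$ for mean-square error. For large domains and workloads, we prove that the minimax Rényi privacy loss of $l$ synthetic points is
$$\Theta\big(\alpha\,\log|\mathcal X|\;l_\star\min\{l,l_\star\}/n^2\big),$$
for every $l$ and all orders $\alpha\ge2$ below an explicit threshold. One generator, itself private, attains this rate for all $l$ at once. For $l\le l_\star$, hiding it improves on the best possible model release by the factor $l/l_\star$. A threshold on $\alpha$ is necessary: under $(\varepsilon,\delta)$-differential privacy with small $\delta$, one point from any accurate generator requires, in the worst case, as much data as the whole model.

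## 1 Introduction

Differential privacy (DP) (Dwork and Roth, 2014) is usually brought to synthetic data in two steps. A curator fits a generative model with a private algorithm, then publishes samples from it. The samples are charged the full privacy cost of the model however few they are, although black-box audits often measure much less leakage (Annamalai et al., 2024).

Pierquin et al. (2025) proved that this charge can be excessive. For a linear generator with Gaussian inputs and Gaussian noise on its weights, a few synthetic points are more private than the weights. They suggested that leakage should fall whenever the release is small compared with the complexity of the model. A private generator would then carry two guarantees: one that grows with the release, and a cap that holds for every release. Their analysis depends on the law of a product of Gaussian matrices. It leaves open whether amplification is available for general data, which notion of complexity governs it, and how much of it the best generator can obtain.

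These questions need a utility requirement, since a generator that ignores its parameters amplifies perfectly. We adopt the standard one: the model must preserve a given workload of $k$ statistical queries up to error $\tau$. The queries can be marginals, kernel features, or any finite family of bounded discriminators. Let $l_\star$ be as in the abstract, and let $\rho_\star=l_\star^2\log|\mathcal X|/n^2$. Our main result, Theorem 4.7, is that the smallest Rényi loss of order $\alpha$ achievable for $l$ points, on the worst workload, is
$$\varepsilon^\star_\alpha(l)\;\asymp\;\underbrace{\alpha\rho_\star}_{\text{optimal cost of the model}}\times\underbrace{\min\{1,\,l/l_\star\}}_{\text{amplification}}.\tag{1}$$
This holds for all orders from $2$ up to $\rho_\star^{-1/2}$ divided by logarithmic factors. The relevant complexity is thus the number of samples needed to estimate the workload. The dimension of the data does not enter the amplification factor.

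The proof has two parts. In Section 3, we give lower bounds for all accurate generators, private or not. Besides the lower half of (1), we show that amplification disappears at higher orders and under $(\varepsilon,\delta)$-DP with small $\delta$, even for one point drawn with hidden randomness.

In Section 4, we construct generators that attain (1). The difficult case is uniform error, where the model must be both stable and private at a cost polylogarithmic in $k$. We add to each query an amount of Gumbel noise far too small to protect the vector of answers, and fit a constrained log-linear model. An exact formula for the law of the fit shows that it is sparse. Sparsity then yields both guarantees.

**Related work.** Pierquin et al. (2026) show that, for linear generators with bounded parameters, amplification survives an unlimited release. They convert Fisher information bounds into Rényi bounds using post-processing at a higher order. Our Lemma 4.2 uses post-processing in the same role, but retains the amplification factor where their criterion retains its square root. Min and Shen (2026) study membership-test power as a function of release size for generators trained by noisy SGD. Their results are asymptotic in $n$ and assume a regular parametric family. These works analyze given generators and do not optimize over all accurate ones. Balle et al. (2019) study amplification by randomized post-processing through couplings.

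Private sampling asks for a few points whose law is close in total variation to a discrete, product or Gaussian distribution (Raskhodnikova et al., 2021; Ghazi et al., 2023; Cheu and Nayak, 2024; Zare Moayedi et al., 2026). Raskhodnikova et al. already found regimes in which sampling is as hard as private learning. Boedihardjo et al. (2021) obtain privacy from sampling alone for low-degree Boolean marginals. We treat arbitrary datasets and queries.

The benchmarks for releasing a model are private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) and the projection mechanism (Nikolov et al., 2013). Fingerprinting shows that they are optimal (Bun et al., 2014; Lyu and Talwar, 2024). Our hard workload follows the block construction of those lower bounds. We also use the correlation argument of Dwork et al. (2015) and the duplication trick of Steinke and Ullman (2016). The new feature is that the adversary sees too few points to recover accurate answers.

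Our generators are regularized maximum-entropy models (Dudík et al., 2007) fitted to noisy statistics, as in McKenna et al. (2019). The Gumbel construction is a form of objective perturbation (Chaudhuri et al., 2011), and is related to one-shot top-$k$ selection (Durfee and Rogers, 2019).

## 2 Background & Preliminaries

### 2.1 Differential Privacy

Datasets $\mathcal D,\mathcal D'\in\mathcal X^n$ are adjacent when one is obtained from the other by replacing a point. For $\alpha>1$, let
$$D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(dP/dQ)^\alpha\big],$$
and let $D_1$ be the Kullback–Leibler (KL) divergence. The Rényi loss $\varepsilon_\alpha(\mathcal A)$ of a mechanism $\mathcal A$ is the supremum of $D_\alpha(\mathcal A(\mathcal D),\mathcal A(\mathcal D'))$ over adjacent pairs. The mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all such pairs and all events $E$.

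We use four standard facts (Dwork and Roth, 2014; Mironov, 2017).

- Post-processing does not increase $D_\alpha$.
- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ has Rényi loss at most $\alpha\Delta^2/(2\sigma^2)$.
- Every mechanism $\mathcal A$ is $\big(\varepsilon_\alpha(\mathcal A)+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.
- An $(\varepsilon,\delta)$-DP mechanism satisfies the same inequality with parameters $(w\varepsilon,we^{w\varepsilon}\delta)$ for datasets differing in $w$ points.

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.2 Synthetic Data Setting

Let $\mathcal X$ be a finite domain with $\log|\mathcal X|\le d$. A workload is a map $q=(q_1,\dots,q_k):\mathcal X\to[-1,1]^k$. We write $q(P)=\mathbb E_{x\sim P}\,q(x)$ and identify a dataset with its empirical distribution.

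**Definition 2.1** (Generator). A generator $\mathcal M$ is a randomized map from $\mathcal X^n$ to distributions on $\mathcal X$. The mechanism $\mathcal M_l$ draws $P=\mathcal M(\mathcal D)$ once and releases $l$ independent points from $P$. The mechanism $\mathcal M_\infty=\mathcal M$ releases $P$ itself. The generator is $\tau$-accurate if, for every $\mathcal D$,
$$\mathbb E\,\tfrac1k\|q(P)-q(\mathcal D)\|_2^2\le\tau^2\quad\text{(mean-square case)},$$
$$\mathbb E\,\|q(P)-q(\mathcal D)\|_\infty\le\tau\quad\text{(uniform case)}.$$

We treat the two cases together. Put $\kappa=1$ in the mean-square case and $\kappa=\log k$ in the uniform case, and define
$$l_\star=\frac{\kappa}{\tau^2},\qquad \rho_\star=\frac{d\,l_\star^2}{n^2},\qquad \varepsilon_\alpha^\star(l)=\sup_{\mathcal X,\,q}\ \inf_{\mathcal M\ \tau\text{-accurate}}\varepsilon_\alpha(\mathcal M_l).$$
The supremum is over domains with $\log|\mathcal X|\le d$ and workloads with at most $k$ queries.

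**Assumption 2.2.** $\tau\le1/60$, $\ d\ge\max\{2000,\,4\log l_\star\}$, and $k\ge(d/\tau)^{16}$.

This is the usual regime of large domains and many queries, and we have not optimized its constants. The explicit upper bounds, Theorems 4.3 and 4.6, do not need it.

## 3 Limits on Amplification for Any Accurate Generator

Throughout this section, Assumption 2.2 holds.

### 3.1 A Hard Workload

Let $m=\lfloor d\rfloor$ and $b=\lfloor1/(1728\tau^2)\rfloor\ge2$. Let $g=1$ in the mean-square case and $g=\lfloor\frac12\log_2k\rfloor$ in the uniform case. A *cell* is a pair $i=(a,a')\in[g]\times[b]$. The number of cells $B=gb$ satisfies $c\,l_\star\le B\le l_\star$. A data point consists of a cell and a vector $x\in\{\pm1\}^m$, so $\log|\mathcal X|\le d/4+d\log2\le d$.

Let $U$ be a multiset of at most $(2b)^4$ vectors in $\{\pm1\}^b$ whose coordinates are uniform and 4-wise independent. To obtain it, evaluate all polynomials of degree at most three at $b$ points of a binary field with fewer than $2b$ elements, and keep one bit of each value. The queries are
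$$q_{j,u,\zeta}\big((a,a'),x\big)=\zeta_a\,u_{a'}\,x_j,\qquad j\in[m],\ u\in U,\ \zeta\in\{\pm1\}^g.$$
There are at most $d\tau^{-8}\sqrt k\le k$ of them.

In the rest of the section, $\mathcal M$ is any $\tau$-accurate generator for this workload. Define
$$z_{ij}(P)=B\;\mathbb E_{(I,Y)\sim P}\big[\mathbf 1\{I=i\}\,Y_j\big].$$
Accuracy forces the model to describe most cells well.

**Lemma 3.1.** *For every $\mathcal D$, the model $P=\mathcal M(\mathcal D)$ satisfies*
$$\mathbb E\,\frac1{Bm}\sum_{i,j}|z_{ij}(P)-z_{ij}(\mathcal D)|\le\frac1{24}.$$

The proofs for this section are in Appendix A.

### 3.2 Releasing a Single Point

A synthetic point falls in the cell of a given individual with probability about $1/l_\star$. When it does, its attributes are correlated with hers. A guarantee with small $\delta$ cannot discard this event.

**Theorem 3.2** (One point costs as much as the model). *Let $0<\varepsilon\le1$ and $0\le\delta\le1/(200n)$. If $\mathcal M_1$ is $(\varepsilon,\delta)$-DP, then*
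$$n\ \ge\ \frac{c\,l_\star}{\varepsilon}\sqrt{d\,\min\Big\{d,\ \log\frac1{n\delta}\Big\}}.$$

For $e^{-d}\le\delta\le n^{-2}$, the right side has order $l_\star\sqrt{d\log(1/\delta)}/\varepsilon$. That many records already suffice to release an entire accurate model, by the projection mechanism or by private multiplicative weights. Hiding the model therefore saves at most a constant factor.

Since $\mathcal M$ may be deterministic, the theorem covers every mechanism that outputs one point with query bias at most $\tau$. It also rules out amplification at high Rényi orders.

**Corollary 3.3.** *If $\alpha\ge2$ and $C\log(2n)\le\alpha^2\rho_\star\le\min\{\alpha,d\}$, then $\varepsilon_\alpha(\mathcal M_1)\ge c\,\alpha\rho_\star$.*

### 3.3 Releasing Multiple Points

At lower orders, rare events are weighted by their probability. A release of $l$ points visits a fraction of about $\min\{1,l/l_\star\}$ of the cells, and no generator has a smaller amplification factor.

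**Theorem 3.4.** *If $\alpha\ge2$ and $\alpha^2\rho_\star\le1$, then for every $l\in\{1,2,\dots,\infty\}$,*
$$\varepsilon_\alpha(\mathcal M_l)\ \ge\ c\,\alpha\rho_\star\min\{1,\,l/l_\star\}.$$

## 4 Privacy Amplification for Arbitrary Queries

We now match Theorem 3.4 for every domain and workload. The proofs are in Appendix B.

### 4.1 Setting

Given features $\phi:\mathcal X\to\mathbb R^K$, let
$$A(\theta)=\log\sum_{x}e^{\langle\theta,\phi(x)\rangle},\qquad p_\theta(x)=e^{\langle\theta,\phi(x)\rangle-A(\theta)}.$$
Then $\nabla A(\theta)=\phi(p_\theta)$, and $\nabla^2A(\theta)$ is the covariance of $\phi$ under $p_\theta$. For a nonempty closed convex set $\Theta$, a penalty $\lambda>0$ and data-independent noise $\xi$, our generators are
$$\mathcal M(\mathcal D)=p_{\hat\theta(\phi(\mathcal D)+\xi)},\qquad \hat\theta(v)=\arg\max_{\theta\in\Theta}\Big\{\langle\theta,v\rangle-A(\theta)-\frac\lambda2\|\theta\|_2^2\Big\}.\tag{2}$$
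Their accuracy will follow from an entropy bound, valid for all $\theta$:
$$\langle\theta,\phi(\mathcal D)-\phi(p_\theta)\rangle=\mathbb E_{\mathcal D}\log p_\theta-\mathbb E_{p_\theta}\log p_\theta\le d.\tag{3}$$
Their privacy rests on two lemmas. The first bounds the KL loss of a release.

**Lemma 4.1** (Stability). *Let $h=\phi(\mathcal D)-\phi(\mathcal D')$, and let $\theta,\theta'$ be the fits on $\mathcal D,\mathcal D'$ with the same noise. Then*
$$D_1\big(\mathcal M_l(\mathcal D),\mathcal M_l(\mathcal D')\big)\le\frac l{4\lambda}\,\mathbb E\sum_{j:\,\theta_j\ne\theta_j'}h_j^2.$$

A KL bound alone gives no control at orders $\alpha>1$. The second lemma obtains that control from the privacy of the model.

**Lemma 4.2** (From KL to Rényi amplification). *Let $\rho>0$, $0<\eta\le1$, $\omega=\sqrt{\log(e/\eta)/\rho}$ and $1<\alpha\le\omega$. If $D_1(P,Q)\le\eta\rho$ and $D_\omega(P,Q)\le\omega\rho$, then*
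$$D_\alpha(P,Q)\le\eta\,\alpha\rho\,\exp\Big(2\alpha\sqrt{\rho\log(e/\eta)}\Big).\tag{4}$$

### 4.2 Mean-Square Accuracy

Take $\phi=q/\sqrt k$, $\Theta=\mathbb R^k$ and $\xi\sim\mathcal N(0,\sigma^2I)$. This is the Gaussian mechanism followed by a maximum-entropy fit.

**Theorem 4.3.** *Let $\lambda=\tau^2/(2d)$, $\sigma=\tau^2/\sqrt{8d}$ and $\rho=16d/(\tau^4n^2)$. Then:*

1. *$\mathcal M$ is $\tau$-accurate in mean square.*
2. *$\varepsilon_\alpha(\mathcal M)\le\alpha\rho$ for all $\alpha>1$.*
3. *If $\eta=l\tau^2/8\le1$, then $\varepsilon_\alpha(\mathcal M_l)$ is at most the right side of (4) for $1<\alpha\le\sqrt{\log(e/\eta)/\rho}$.*

For example, take $\tau=0.01$, $\rho=0.01$ and $\alpha=2$. The bound for $1000$ points is then more than $30$ times smaller than the post-processing bound.

### 4.3 Uniform Accuracy

Protecting all $k$ answers with independent noise of size $\tau$ has a privacy cost proportional to $k$. We instead make the fit use few of the answers.

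Fix $R\ge1$, $\beta>0$ and an integer $M\ge2$. Let $\phi$ list each of the functions $\pm q_1,\dots,\pm q_k$ exactly $M$ times, so that $K=2kM$. The copies let a large weight be spread out, which limits the bias caused by the penalty. Take
$$\Theta=\Big\{\theta\in\mathbb R_+^K:\ \sum_j\theta_j=R\Big\},\qquad \Pr[\xi_j\le t]=\exp(-e^{-\beta t}),$$
with independent $\xi_j$. The generator uses $\lambda=1$, but its analysis needs all values of $\lambda$.

For $\theta\in\Theta$, let $S$ be its support and $s=|S|$. Let $H(\theta)$ be the restriction of the quadratic form $\nabla^2A(\theta)$ to $T_S=\{u\in\mathbb R^S:\sum_ju_j=0\}$. We give each relatively open face of $\Theta$ its $(s-1)$-dimensional volume, with unit mass on vertices. An empty determinant equals $1$.

**Lemma 4.4** (Law of the fit). *For all $\mu\in\mathbb R^K$ and $\lambda>0$, the variable $\hat\theta(\mu+\xi)$ has density*
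$$f_{\mu,\lambda}(\theta)=\sqrt s\,(s-1)!\,\beta^{s-1}\det\big(\lambda I+H(\theta)\big)\prod_{j\in S}\frac{w_j}{W},$$
*where $w_j=\exp\big(\beta(\mu_j-\partial_jA(\theta)-\lambda\theta_j)\big)$ and $W=\sum_{j=1}^Kw_j$.*

As a function of $\mu$, this is the likelihood of $s$ draws from an exponential mechanism. It remains to control $s$, which can be as large as $K$.

**Lemma 4.5** (Sparsity). *Let $\lambda=1$ and $\bar s=1+3\beta R$. For all $\mu\in\mathbb R^K$ and $y\ge0$, the support size of $\hat\theta(\mu+\xi)$ satisfies $\mathbb E(1+y)^s\le e^{\bar sy}$. In particular, $\mathbb Es\le\bar s$.*

*Sketch of proof (details in Appendix B.5).* Raise the penalty from $1$ to $1+3y$. The determinant grows by a factor of at least $(1+y)^{s-1}$. The product of weights shrinks by a factor of at most $e^{3y\beta R}$. Both densities integrate to one, which gives the bound.

No condition on the correlations between queries is needed. Sparsity now controls the model through Lemma 4.4 and the samples through Lemma 4.1.

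**Theorem 4.6.** *Let $\lambda=1$ and $\rho=4\beta^2\bar s/n^2$. Then:*

1. *$\mathbb E\|q(\mathcal M(\mathcal D))-q(\mathcal D)\|_\infty\le d/R+R/M+3(\log K)/\beta$ for every $\mathcal D$.*
2. *$\varepsilon_\alpha(\mathcal M)\le\alpha\rho$ for $1<\alpha\le n/(2\beta)$.*
3. *If $\eta=l/(2\beta^2)\le1$, then $\varepsilon_\alpha(\mathcal M_l)$ is at most the right side of (4) for $1<\alpha\le\sqrt{\log(e/\eta)/\rho}$.*

### 4.4 The Optimal Rate

In the uniform case we add one step: the fitted model is replaced by the empirical distribution of $O(l_\star)$ of its own samples. This preserves accuracy and caps the loss at the optimal level.

**Theorem 4.7** (Optimal amplification). *Let Assumption 2.2 hold, for either notion of accuracy. Every domain and workload admits a $\tau$-accurate generator $\mathcal M$, depending on neither $l$ nor $\alpha$, such that*
$$\varepsilon_\alpha(\mathcal M_l)\le C\alpha\rho_\star\min\{1,\,l/l_\star\}$$
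*for all $l\in\{1,2,\dots,\infty\}$ and all $\alpha>1$ with $\alpha^2\rho_\star\le c/(\kappa\log l_\star)$. For $\alpha\ge2$ in this range,*
$$\varepsilon_\alpha^\star(l)\ \asymp\ \frac{\alpha\,d\,l_\star\min\{l,l_\star\}}{n^2}.$$

**Discussion.** At a fixed order, the theorem applies once $n\ge Cl_\star\sqrt{d\,\kappa\log l_\star}$. This is within a factor $O(\sqrt{\kappa\log l_\star})$ of the size at which an accurate model can first be released with constant privacy loss. The case $l=\infty$ shows that the gain is measured against an optimal model release, so it does not come from a wasteful baseline.

The quality of the generator is held fixed as $l$ varies. This fits a curator who trains once and serves points on demand. The empirical answers of a small release still carry their own sampling error.

## 5 Conclusion & Perspectives

Amplification through synthetic data is available for every finite domain and every workload. Its minimax factor in Rényi DP is $\min\{1,l/l_\star\}$, and one private generator attains it at all release sizes. In the worst case, no generator extends the gain to the tails of the privacy loss.

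Three questions remain.

- We do not determine the loss in the transition window $c/(\kappa\log l_\star)<\alpha^2\rho_\star<C\log(2n)$. At high orders, our bound for the uniformly accurate model is a factor $\log k$ larger than that of private multiplicative weights.
- Our lower bounds concern the worst workload. It would be useful to characterize the workloads that allow amplification with small $\delta$.
- Our generators use exact optimizers and a partition function over $\mathcal X$. We do not show that models trained by DP-SGD attain (1).

## Impact Statement

These results can help curators account for the size of a synthetic release. They also call for care in reading audits: a release can leak little on average while its $(\varepsilon,\delta)$ guarantee is, up to constants, no better than that of the model.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

For $y\in\mathbb R^b$ and $u$ uniform in $U$, the variable $Z=\langle u,y\rangle$ has $\mathbb EZ^2=\|y\|_2^2$ and $\mathbb EZ^4\le3\|y\|_2^4$. By Hölder's inequality,
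$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}\ge\frac{\|y\|_1}{\sqrt{3b}}.$$
Let $\Delta_{ij}=z_{ij}(P)-z_{ij}(\mathcal D)$, and let $\Delta^{a,j}=(\Delta_{(a,a')j})_{a'\in[b]}$. Averaging over uniform $j$ and $u$,
$$\mathbb E_{j,u}\max_\zeta|q_{j,u,\zeta}(P)-q_{j,u,\zeta}(\mathcal D)|=\frac1B\,\mathbb E_{j,u}\sum_a|\langle u,\Delta^{a,j}\rangle|\ge\frac1{\sqrt{3b}}\cdot\frac1{Bm}\sum_{i,j}|\Delta_{ij}|.$$
The left side is at most the uniform error. When $g=1$, it equals the mean absolute error, which is at most the root-mean-square error. In both cases its expectation over $P$ is at most $\tau$. Finally, $\tau\sqrt{3b}\le1/24$. ∎

### A.2 A Fingerprinting Inequality

Fix an integer $1\le w\le n$ and let $N=\lfloor n/w\rfloor$, so that $wN\ge n/2$. Fix cells $i_1,\dots,i_N$, using each cell at most $\lceil N/B\rceil$ times.

Draw $\mu_{ij}$ independently and uniformly from $[-1,1]$. Given $\mu$, draw $x_1,\dots,x_N\in\{\pm1\}^m$ with independent entries and $\mathbb E[x_{rj}\mid\mu]=\mu_{i_rj}$. The dataset $\mathcal D$ contains $w$ copies of each $(i_r,x_r)$ and $n-wN$ copies of a fixed point.

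Let $\mathcal D^{(r)}$ be obtained by replacing all $w$ copies of $x_r$ with one fresh draw given $\mu$. It has the same law as $\mathcal D$, and it is independent of $x_r$ given $\mu$.

**Lemma A.1.** *Let $\hat z\in\mathbb R^{B\times m}$ be the bounded output of a mechanism run on $\mathcal D$. Suppose that, for every realization of $\mathcal D$,*
$$\frac1{Bm}\sum_{i,j}\big|\mathbb E[\hat z_{ij}\mid\mathcal D]-z_{ij}(\mathcal D)\big|\le\frac1{12}.$$
*Then $\sum_{r=1}^N\mathbb E\langle\hat z_{i_r},x_r-\mu_{i_r}\rangle\ge Bm/6$.*

*Proof.* The function $G(t)=\mathbb E[\hat z_{ij}\mid\mu_{ij}=t]$ is a polynomial. For $x\in\{\pm1\}$ we have $\partial_t\log\frac{1+tx}2=\frac{x-t}{1-t^2}$. Hence
$$\sum_{r:\,i_r=i}\mathbb E[\hat z_{ij}(x_{rj}-\mu_{ij})]=\frac12\int_{-1}^1(1-t^2)G'(t)\,dt=2\,\mathbb E[\mu_{ij}\hat z_{ij}],$$
where the last step is integration by parts. Since $\mathbb E\mu_{ij}=0$ and $\mathbb E\mu_{ij}^2=1/3$,
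$$\sum_{i,j}\mathbb E[\mu_{ij}z_{ij}(\mathcal D)]=\frac{Bm\,wN}{3n}\ge\frac{Bm}6.$$
Given $\mathcal D$, the output is independent of $\mu$. As $|\mu_{ij}|\le1$, replacing $z_{ij}(\mathcal D)$ by $\hat z_{ij}$ lowers this sum by at most $Bm/12$. Summing the first identity over $i,j$ proves the claim. ∎

### A.3 Proof of Theorem 3.2

Set
$$h=\min\Big\{\frac m{2000},\ \frac12\log\frac1{24n\delta}\Big\},\qquad w=\min\{n,\lceil h/\varepsilon\rceil\}.$$
The hypotheses give $h\ge1$, $w\varepsilon\le2h$ and $h\ge c\min\{d,\log(1/(n\delta))\}$.

Use the random dataset of Appendix A.2, and let $(I,Y)$ be the released point. By Lemma 3.1, the estimator $\hat z_i=B\,\mathbf 1\{I=i\}Y$ satisfies the hypothesis of Lemma A.1. Thus
$$\sum_r\mathbb E\,T_r\ge\frac m6,\qquad\text{where }T_r=\mathbf 1\{I=i_r\}\langle Y,x_r-\mu_{i_r}\rangle\le2m.\tag{5}$$

Define $T_r'$ in the same way from the point released on $\mathcal D^{(r)}$, keeping the original $x_r$. Given that point and $\mu$, the inner product is a sum of $m$ independent centered terms, each in an interval of length $2$. Let $t=2\sqrt{mh}$. Since $\mathcal D^{(r)}$ and $\mathcal D$ have the same law, Hoeffding's inequality gives
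$$\mathbb E(T_r'-t)_+\le\Pr[I=i_r]\int_t^\infty e^{-y^2/(2m)}dy\le\Pr[I=i_r]\,\frac mt\,e^{-2h}.$$
Group privacy, applied conditionally on $(\mu,\mathcal D,\mathcal D^{(r)})$, gives
$$\mathbb E(T_r-t)_+\le e^{2h}\,\mathbb E(T_r'-t)_++2m\,we^{2h}\delta.$$
Now $T_r\le t\,\mathbf 1\{I=i_r\}+(T_r-t)_+$, and $t+m/t\le3\sqrt{mh}$. Summing over $r$ and using (5),
$$\frac m6\le3\sqrt{mh}\,\lceil N/B\rceil+2mn\delta e^{2h}\le3\sqrt{mh}\,\lceil N/B\rceil+\frac m{12}.$$
Therefore $\lceil N/B\rceil\ge\sqrt{m/h}/36>1$.

It follows that $N>B$. In particular $w<n$, so $w\ge h/\varepsilon$. Also $N/B\ge\frac12\lceil N/B\rceil$. We conclude that
$$n\ge wN\ge\frac{B\sqrt{mh}}{72\,\varepsilon}.\qquad∎$$

### A.4 Proof of Corollary 3.3

Let $c_0\le1$ be the constant of Theorem 3.2, and let $a=c_0/8$. Define $\delta$ by $\log(1/\delta)=2a^2\alpha^2\rho_\star$. For $C$ large enough, $\log(1/\delta)\ge2\log(200n)$. Hence $\delta\le1/(200n)$ and
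$$\min\{d,\log(1/(n\delta))\}\ge a^2\alpha^2\rho_\star.$$
Since $\alpha\ge2$, the mechanism $\mathcal M_1$ is $(\varepsilon,\delta)$-DP with $\varepsilon=\varepsilon_\alpha(\mathcal M_1)+4a^2\alpha\rho_\star$.

If $\varepsilon\le1$, Theorem 3.2 gives $\varepsilon\ge c_0a\,\alpha\rho_\star=8a^2\alpha\rho_\star$. If $\varepsilon>1$, the same inequality holds because $\alpha\rho_\star\le1$. Thus $\varepsilon_\alpha(\mathcal M_1)\ge4a^2\alpha\rho_\star$. ∎

### A.5 Proof of Theorem 3.4

By post-processing, it suffices to treat finite $l$. We may assume that $\varepsilon=\varepsilon_\alpha(\mathcal M_l)$ is finite. The condition $\alpha^2\rho_\star\le1$ implies $n\ge B$. Use the random dataset of Appendix A.2 with $w=1$. Each cell holds at most $2n/B$ points, so $|z_{ij}(\mathcal D)|\le2$.

**A truncated estimator.** Let $(I_t,Y_t)_{t\le l}$ be the release, and let $L_i$ be the number of its points in cell $i$. Define
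$$\hat z_i=\frac Bl\,\mathbf 1\{L_i\le1+48l/B\}\sum_{t:\,I_t=i}Y_t.$$
Since $\sum_iL_i=l$, we always have
$$\sum_i\|\hat z_i\|_2^2\le\frac{mB^2}{l^2}\,l\,(1+48l/B)=mB\,(B/l+48).\tag{6}$$

Let $P(i)$ be the mass of cell $i$ under the model $P$. The points are independent given $P$, so
$$\mathbb E[\hat z_{ij}\mid P]=\pi_iz_{ij}(P),\qquad \pi_i=\Pr\big[\mathrm{Bin}(l-1,P(i))\le48l/B\big].$$
Markov's inequality gives $1-\pi_i\le BP(i)/48$, whose average over the cells is $1/48$. Moreover,
$$|\pi_iz_{ij}(P)-z_{ij}(\mathcal D)|\le|z_{ij}(P)-z_{ij}(\mathcal D)|+2(1-\pi_i).$$
By Lemma 3.1, the hypothesis of Lemma A.1 holds.

**A lower bound on $\chi^2$.** Let $\Xi$ be the supremum of $\chi^2(Q,Q')=\sum(Q-Q')^2/Q'$ over the laws $Q,Q'$ of $\mathcal M_l$ on adjacent datasets. Put $T_r=\langle\hat z_{i_r},x_r-\mu_{i_r}\rangle$. Define $T_r'$ from the release on $\mathcal D^{(r)}$, keeping the original $x_r$. By conditional independence,
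$$\mathbb ET_r'=0,\qquad \mathbb E(T_r')^2\le\mathbb E\|\hat z_{i_r}\|_2^2.$$
Apply Cauchy–Schwarz conditionally on $(\mu,\mathcal D,\mathcal D^{(r)})$, then Jensen's inequality. This gives $\mathbb ET_r\le(\Xi\,\mathbb E\|\hat z_{i_r}\|_2^2)^{1/2}$. By Lemma A.1 and (6),
$$\frac{Bm}6\le\Big(\Xi\,n\sum_r\mathbb E\|\hat z_{i_r}\|_2^2\Big)^{1/2}\le n\sqrt{2\,\Xi\,m\,(B/l+48)}.$$
Hence $\Xi\ge\Xi_0:=c\,\rho_\star\min\{1,l/l_\star\}$, with $c\le1$.

**From $\chi^2$ to order $\alpha$.** The function $x^\alpha-1-\alpha(x-1)$ is nonnegative for $x\ge0$. For $x\ge1$, it is at least $\frac{\alpha(\alpha-1)}2(x-1)^2$. So, for adjacent laws,
$$\sum_{Q>Q'}\frac{(Q-Q')^2}{Q'}\le\frac{2\,(e^{(\alpha-1)\varepsilon}-1)}{\alpha(\alpha-1)}.$$
On $\{Q<Q'\}$, use $1/Q'\le1/Q$ and exchange the two datasets to obtain the same bound. Consequently,
$$\varepsilon\ge\frac1{\alpha-1}\log\Big(1+\frac{\alpha(\alpha-1)\,\Xi_0}4\Big)\ge\frac{\alpha\,\Xi_0}8,$$
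where the last step uses $\alpha^2\Xi_0\le1$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Let $v=\phi(\mathcal D)+\xi$. Optimality of $\theta$ gives $\langle v-\nabla A(\theta)-\lambda\theta,\theta'-\theta\rangle\le0$. Adding the corresponding inequality for $\theta'$,
$$\langle\theta-\theta',\nabla A(\theta)-\nabla A(\theta')\rangle\le\langle\theta-\theta',h\rangle-\lambda\|\theta-\theta'\|_2^2\le\frac1{4\lambda}\sum_{j:\,\theta_j\ne\theta_j'}h_j^2.$$
The left side equals $D_1(p_\theta,p_{\theta'})+D_1(p_{\theta'},p_\theta)$.

The two releases are mixtures over $\xi$ of $p_\theta^{\otimes l}$ and $p_{\theta'}^{\otimes l}$. By joint convexity and additivity, their KL divergence is at most $l\,\mathbb E\,D_1(p_\theta,p_{\theta'})$. ∎

### B.2 Proof of Lemma 4.2

Let $L=dP/dQ$. For $a\ge1$, set
$$F(a)=\mathbb E_Q\int_{\min\{1,L\}}^{\max\{1,L\}}|L-x|\,x^{a-2}\,dx.$$
Taylor's formula and $\mathbb E_QL=1$ give
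$$F(1)=D_1(P,Q),\qquad F(a)=\frac{e^{(a-1)D_a(P,Q)}-1}{a(a-1)}\quad(a>1).$$
The function $F$ is log-convex by Hölder's inequality (see Simic, 2007).

Using $e^x-1\le xe^x$, we have $F(\omega)\le\rho\,e^{\omega^2\rho}=e\rho/\eta$. Let $t=(\alpha-1)/(\omega-1)\le\alpha/\omega$. Then
$$D_\alpha(P,Q)\le\alpha F(\alpha)\le\alpha(\eta\rho)^{1-t}(e\rho/\eta)^t\le\eta\,\alpha\rho\,e^{2t\log(e/\eta)}.$$
Substituting the bound on $t$ gives (4). ∎

### B.3 Proof of Theorem 4.3

Let $\theta$ be the fit and $r=\phi(\mathcal D)-\phi(p_\theta)$. Optimality gives $r=\lambda\theta-\xi$. By (3),
$$\|r\|_2^2=\lambda\langle\theta,r\rangle-\langle\xi,r\rangle\le\lambda d+\max_x\langle\xi,\phi(x)\rangle-\langle\xi,\phi(\mathcal D)\rangle.$$
Since $\|\phi(x)\|_2\le1$, the expectation is at most $\lambda d+\sigma\sqrt{2d}=\tau^2$. This proves the first claim.

The statistic $\phi(\mathcal D)$ has sensitivity at most $2/n$, and $2/(n\sigma)^2=\rho$. This proves the second claim.

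Lemma 4.1 bounds the KL loss of $\mathcal M_l$ by $l/(\lambda n^2)=\eta\rho$. Post-processing bounds its loss at order $\omega$ by $\omega\rho$. Lemma 4.2 gives the third claim. ∎

### B.4 Proof of Lemma 4.4

Write $\psi(\theta)=\nabla A(\theta)+\lambda\theta$, and let $\Theta_S$ be the set of points of $\Theta$ with support $S$. For $\theta\in\Theta_S$, the optimality conditions say that $\hat\theta(v)=\theta$ if and only if, for some $t\in\mathbb R$,
$$v_j=\psi_j(\theta)+t\quad(j\in S),\qquad v_j\le\psi_j(\theta)+t\quad(j\notin S).\tag{7}$$

Consider the smooth map $(\theta,t)\mapsto(\psi_j(\theta)+t)_{j\in S}$ from $\Theta_S\times\mathbb R$ to $\mathbb R^S$. If two points have the same image, pairing with $\theta-\theta'\in T_S$ gives $\langle\theta-\theta',\psi(\theta)-\psi(\theta')\rangle=0$. Strong convexity forces $\theta=\theta'$, and then $t=t'$. The map is therefore injective.

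Take an orthonormal basis of $T_S$ and complete it with $\mathbf 1/\sqrt s$. In this basis the differential is block triangular, with diagonal blocks $\lambda I+H(\theta)$ and $\sqrt s$. The Jacobian is thus $\sqrt s\det(\lambda I+H(\theta))>0$.

Now take $v=\mu+\xi$. At the point $\psi_j(\theta)+t$, the variable $v_j$ has distribution function $\exp(-w_je^{-\beta t})$ and density $\beta w_je^{-\beta t}\exp(-w_je^{-\beta t})$. By (7), independence and change of variables, the joint density of $(\theta,t)$ on $\Theta_S\times\mathbb R$ is
$$\sqrt s\,\det(\lambda I+H(\theta))\Big(\prod_{j\in S}w_j\Big)\,\beta^se^{-s\beta t}\exp(-We^{-\beta t}).$$
The substitution $y=e^{-\beta t}$ gives
$$\int_{\mathbb R}\beta^se^{-s\beta t}\exp(-We^{-\beta t})\,dt=\frac{\beta^{s-1}(s-1)!}{W^s}.\qquad∎$$

### B.5 Proof of Lemma 4.5

Changing $\lambda$ from $1$ to $1+3y$ multiplies $w_j$ by $e^{-3y\beta\theta_j}$. It therefore multiplies $\prod_{j\in S}w_j$ by $e^{-3y\beta R}$ and does not increase $W$. Let $\gamma_1,\dots,\gamma_{s-1}\ge0$ be the eigenvalues of $H(\theta)$. Lemma 4.4 gives
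$$\frac{f_{\mu,1+3y}(\theta)}{f_{\mu,1}(\theta)}\ge e^{-3y\beta R}\prod_{i=1}^{s-1}\Big(1+\frac{3y}{1+\gamma_i}\Big).$$
For $s\ge2$,
$$\sum_i\gamma_i\le\sum_{j\in S}\mathrm{Var}_{p_\theta}(\phi_j)\le s\le2(s-1).$$
The function $\gamma\mapsto\log(1+3y/(1+\gamma))$ is convex and nonincreasing. By Jensen's inequality, the product is at least $(1+y)^{s-1}$. This also holds for $s=1$.

Integrate against $f_{\mu,1}$. Since $f_{\mu,1+3y}$ has total mass one, we obtain $\mathbb E(1+y)^{s-1}\le e^{3y\beta R}$. Multiplying by $1+y\le e^y$ proves the first claim. Comparing derivatives at $y=0$ proves the second. ∎

### B.6 Proof of Theorem 4.6

**Accuracy.** Let $\theta$ be the fit and $r=\phi(\mathcal D)-\phi(p_\theta)$. By (7), $r_j+\xi_j-\theta_j\le t$ for all $j$, with equality on the support. Averaging with weights $\theta_j/R$ and using (3) gives $t\le d/R+\max_j\xi_j$.

Each function $\pm q_i$ has a copy $j$ with $\theta_j\le R/M$. Therefore
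$$\|q(\mathcal D)-q(p_\theta)\|_\infty\le\frac dR+\frac RM+\max_j\xi_j-\min_j\xi_j.$$
The variable $\beta\max_j\xi_j-\log K$ is standard Gumbel, so its mean is below $1$. The variables $e^{-\beta\xi_j}$ are standard exponentials, so
$$\mathbb E[-\beta\min_j\xi_j]\le\mathbb E\log\sum_je^{-\beta\xi_j}\le\log K.$$
As $K\ge4$, the expected range of $\xi$ is at most $3(\log K)/\beta$.

**Privacy of the model.** Let $\mu=\phi(\mathcal D')$ and $\mu+h=\phi(\mathcal D)$, so that $\|h\|_\infty\le2/n$. Write $f_\mu=f_{\mu,1}$. For fixed $\theta$, with $w_j$ and $W$ evaluated at $\mu$, put
$$\Gamma(a)=\log\sum_{j=1}^K\frac{w_j}W\,e^{a\beta h_j}.$$
Lemma 4.4 gives $f_{\mu+ah}/f_\mu=\exp\big(a\beta\sum_{j\in S}h_j-s\,\Gamma(a)\big)$. Hence
$$f_{\mu+h}^{\alpha}\,f_\mu^{1-\alpha}=f_{\mu+\alpha h}\;e^{s(\Gamma(\alpha)-\alpha\Gamma(1))}.$$
We have $\Gamma(0)=0$. Also $\Gamma''\le4\beta^2/n^2$, since $\Gamma''$ is a variance of $\beta h_j$. It follows that
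$$\Gamma(\alpha)-\alpha\Gamma(1)\le x:=2\alpha(\alpha-1)\beta^2/n^2,$$
and $x\le1$ for $\alpha\le n/(2\beta)$. Lemma 4.5 holds at every location vector, in particular at $\mu+\alpha h$. Thus
$$\int f_{\mu+h}^\alpha f_\mu^{1-\alpha}\le\int e^{xs}f_{\mu+\alpha h}\le e^{\bar s(e^x-1)}\le e^{2\bar sx}=e^{(\alpha-1)\alpha\rho}.$$
This bounds the loss of $\hat\theta$, and hence that of the model.

**Privacy of the release.** In Lemma 4.1, the fits can differ only on the union of their supports. By Lemma 4.5, the KL loss of $\mathcal M_l$ is at most
$$\frac l4\cdot2\bar s\cdot\frac4{n^2}=\eta\rho.$$
Since $R\ge1$,
$$\log(e/\eta)\le1+\log(2\beta^2)\le1+2\beta\le\bar s.$$
Therefore $\omega\le\sqrt{\bar s/\rho}=n/(2\beta)$. The bound for the model applies at order $\omega$, and Lemma 4.2 concludes. ∎

### B.7 Proof of Theorem 4.7

We use a consequence of (4). If $\alpha^2\rho\log(e/\eta)\le1$, then $\alpha\le\omega$ and the right side of (4) is at most $e^2\eta\,\alpha\rho$.

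**Mean-square case.** Take the generator of Theorem 4.3, for which $\rho=16\rho_\star$. For $l\le8l_\star$, we have $\eta=l/(8l_\star)$ and $\log(e/\eta)\le C\log l_\star$. For $c$ small enough, the condition above holds and the loss is at most $2e^2\alpha\rho_\star l/l_\star$. For $l>8l_\star$, post-processing gives $16\alpha\rho_\star$.

**Uniform case.** Pad the workload to exactly $k$ queries. Let $\mathcal G$ be the generator of Theorem 4.6 with
$$R=6d/\tau,\qquad M=\lceil36d/\tau^2\rceil,\qquad\beta=18(\log K)/\tau.$$
Its error is at most $\tau/2$. Assumption 2.2 gives $\log K\asymp\log k$, so $\bar s\asymp d\,l_\star$ and $\rho\asymp\kappa\rho_\star$.

Let $l_0=\lceil8\log(2k)/\tau^2\rceil\asymp l_\star$, and let $\mathcal M(\mathcal D)$ be the empirical distribution of $\mathcal G_{l_0}(\mathcal D)$. By Hoeffding's lemma, sampling adds at most $\sqrt{2\log(2k)/l_0}\le\tau/2$ to the expected uniform error. So $\mathcal M$ is $\tau$-accurate.

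Let $l'=\min\{l,l_0\}$. Then $\mathcal M_l$ is a post-processing of $\mathcal G_{l'}$. This is immediate for $l\ge l_0$. For $l<l_0$, draw $l$ independent uniform indices in $[l_0]$, and assign successive points of $\mathcal G_l(\mathcal D)$ to the distinct indices.

We have $\eta=l'/(2\beta^2)\le1$ and $\log(e/\eta)\le C\log l_\star$. For $c$ small enough, Theorem 4.6 therefore gives
$$\varepsilon_\alpha(\mathcal M_l)\le e^2\eta\,\alpha\rho=\frac{2e^2\alpha\,l'\bar s}{n^2}\le C\alpha\rho_\star\min\{1,l/l_\star\}.$$

In both cases, Theorem 3.4 supplies the matching lower bound. ∎
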